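\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\m}{{\langle m\rangle}}
\newcommand{\Hs}{H_\star}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Hp}{H_{\mathrm{pair}}}
\newcommand{\Ht}{H_{\mathrm{tot}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Instance Complexity of Multiple Identifications\\ with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every list of means, presented in an unknown order, we determine up to constant factors the optimal error exponent for finding the top $m$ arms with a fixed budget. The answer is neither of the classical complexities $H_1$ and $H_2$, even for $m=1$. It depends on how cheaply the arms can be split into groups whose sizes can be checked. We also determine the exponent of multi-bandit best arm identification, where the complexities of the separate problems turn out not to add up. This settles the two lower bound conjectures of Bubeck, Wang and Viswanathan. The first holds with $H_2$ and fails with $H_1$. The second fails with both, by a polynomial factor.
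\end{abstract}

\section{Introduction}

An agent has $n$ pulls to share among $K$ arms, and must then name the $m$ arms with the largest means. How small can the probability of error be on a given instance? To make the question meaningful, \cite{ABM10} fixed the list of means and let an adversary choose the order of the arms. A lower bound in this model applies to every strategy, including one designed for that very list, so it measures the hardness of the instance itself. For $m=1$ and Bernoulli means in $[p,1-p]$, their Theorem~4 says that some order forces an error of at least $\exp(-(5+o(1))n/(p(1-p)H_2))$. Their algorithm UCB-E has an exponent of order $n/H_1$. Here $H_1$ and $H_2$ are functions of the gaps, recalled in Section~\ref{sec:setup}, whose ratio can be of order $\log K$. \cite{BWV13} extended both quantities to the top $m$ arms, and also treated the multi-bandit problem of \cite{GGLB11}, in which the best arm must be found in each of $M$ bandits. They matched these quantities up to logarithmic factors with the algorithm SAR. They conjectured that the lower bound carries over to the two settings, with the complexities $H_1^\m$ and $H_1^{[M]}$.

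We find the true complexity of every instance. We define a quantity $\Hs$ and prove that the optimal error for the top $m$ arms is $\exp(-\Theta(n/\Hs))$ for large $n$ (Theorem~\ref{th:main}). The reason a new quantity appears is that the agent can count. If too many arms seem to lie in some range of means, then one of them has been misjudged, and only that range needs to be sampled again. The agent therefore pays for the most expensive range, and not for the sum over all ranges. We show that $H_2^\m/100\le\Hs\le H_1^\m$, and we give a simpler formula, easy to approximate in polynomial time, that is within a factor $O(\log\log K)$ of $\Hs$ (Theorem~\ref{th:explicit}). Both $H_2^\m$ and $H_1^\m$ are attained up to constants, by two instances whose gaps agree within a factor $4/3$. So the first conjecture is false as stated, and it is true when read with $H_2^\m$.

The second conjecture fails by much more. The multi-bandit complexity is the larger of two terms: the complexity of the hardest single problem, and the sum of one inverse squared gap per problem (Theorem~\ref{th:multi}). When all gaps are of order $\Delta$, this is $\max(M,K)/\Delta^2$ instead of $MK/\Delta^2$. We also give a simple algorithm, SRC (Successive Recounts), which beats both conjectured bounds as soon as $n$ exceeds $H_1$ by a logarithmic factor (Theorem~\ref{th:src}).

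Later work on fixed budgets has mostly used other models. The $H_1$-type lower bounds of \cite{KCG16} and \cite{CL16} let the adversary change the values of the means. \cite{CL16}, \cite{Deg23} and \cite{Gol26} show that no strategy is optimal on all instances at once. There is no conflict with our upper bounds, whose strategies know the list of means, as the conjectures allow. \cite{BGS23} extend the $H_2$-type bounds to nonparametric models. Averaging over orders is also used at fixed confidence \citep{SJR17,CLQ17}, where the instance complexity for $m=1$ was recently settled \citep{AKL26,YZZ26}. Those results concern a different quantity, the expected number of pulls. The closest general result is due to \cite{KTH22} and \cite{KJH25}: for any prescribed hardness measure, a nonconvex game gives the best arm exponent within a factor two. Lemma~\ref{lem:var} below is a finite-budget relative of their reduction. Our main work is to solve the resulting problem for permutations.

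\section{Problem setup}\label{sec:setup}

Fix means $\mu_1>\dots>\mu_K$ in $[0,1]$ and $1\le m<K$. We call the indices of this list \emph{ranks}. Ranks $1,\dots,m$ form the \emph{upper} side and the others form the \emph{lower} side. Arm $a$ has mean $\mu_{\sigma(a)}$ for an unknown permutation $\sigma$. After $n$ sequential pulls the agent must output $A(\sigma)=\{a:\sigma(a)\le m\}$. Let $e_n^*$ be the infimum, over all strategies, of the largest probability of error over $\sigma$. The arms are Bernoulli, and the lower bounds assume that the means lie in $[p,1-p]$. The upper bounds hold for arbitrary distributions on $[0,1]$ with these means.

Write $d_{ij}=|\mu_i-\mu_j|$ and $\Delta=d_{m,m+1}$. The gap of rank $i$ is $\Delta_i=d_{i,m+1}$ for $i\le m$, and $\Delta_i=d_{m,i}$ for $i>m$. With $\Delta_{(k)}$ the $k$th smallest gap, the classical complexities are
\[
H_1^\m=\sum_{i=1}^K\Delta_i^{-2},\qquad H_2^\m=\max_k\,k\,\Delta_{(k)}^{-2}.
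\]

A \emph{block} is a nonempty interval $[i,j]$ of ranks. A partition $\cP$ of the ranks into blocks is \emph{admissible} if it separates $m$ from $m+1$. We attach two costs to it. The first is the cost of checking that the members of a block $B$ belong there:
\[
I(B)=\sum_{i\in B}d(i,B^c)^{-2},\qquad\text{where } d(i,B^c)=\min_{j\notin B}d_{ij}.
\]
The second is the cost of excluding the mistakes that leave all block sizes unchanged. A \emph{cycle} is a sequence of \emph{moves} $(i_1,j_1),\dots,(i_s,j_s)$ such that the ranks $i_1,\dots,i_s$ lie in distinct blocks, not all on the same side, and $j_t$ lies in the block of $i_{t+1}$ (with $i_{s+1}=i_1$). Set
\[
V(\cP)=\min\Big\{\sum_i w_i\ :\ w\ge0,\ \ \sum_t w_{i_t}d_{i_tj_t}^2\ge1\text{ for every cycle}\Big\}.
\]
For $m=1$ we always have $V(\cP)=\Delta^{-2}$. Indeed every cycle has a move from rank $1$, so $w_1=\Delta^{-2}$ suffices, and the cycle $(1,2),(2,1)$ requires that much. Our first complexity measure is
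\[
\Hb=\min_{\cP\text{ admissible}}\ \max\Big(\max_{B\in\cP}I(B),\ V(\cP)\Big).
\]
To obtain constant factors we refine the kernel $r^{-2}$ in $I(B)$. A \emph{profile} is a family $F$ of nonincreasing functions $F_1,\dots,F_K:(0,\infty)\to[0,\infty)$ with $\int_0^\infty 2rF_i(r)\,dr\le1$. Define
\[
I_F(B)=\sum_{i\in B}F_i\big(d(i,B^c)\big),\qquad
\Hs=\sup_{F\text{ profile}}\ \min_{\cP\text{ admissible}}\ \max\Big(\max_{B\in\cP}I_F(B),\ V(\cP)\Big).
\]
We use the notation $I_F$ for unnormalized families as well.

In the multi-bandit problem there are $M$ lists of $K$ means, each in its own unknown order. The budget is shared, and the answer is the list of the $M$ best arms. We write $\Delta(\ell)$, $H_1(\ell)$ and $\Hs(\ell)$ for the quantities of problem $\ell$, with $m=1$. The classical complexities $H_1^{[M]}$ and $H_2^{[M]}$ are defined as above from the $MK$ pooled gaps. Ours is
\[
\Hs^{[M]}=\max\Big(\max_\ell\Hs(\ell),\ \sum_{\ell=1}^M\Delta(\ell)^{-2}\Big).
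\]

In both settings we have a finite set $\Theta$ of mean vectors, each with a correct answer. Call a random element $\theta$ of $\Theta$ \emph{balanced} if no answer has probability greater than $1/2$, and let
\[
v_\star=\min_{\theta\text{ balanced}}\ \max_a\Var(\theta_a)>0.
\]
The next lemma reduces both problems to the study of $v_\star$. Its lower bound is the usual change of measure. Its upper bound uses exponential weights on pairs of hypotheses with different answers. The idea of weighting such pairs appears in \cite{GKR10}.

\begin{lemma}\label{lem:var}
For every $n$,
\[
\frac14\exp\Big(-\frac{2nv_\star}{p(1-p)}\Big)\le e_n^*\le|\Theta|^2\exp\Big(-\frac{nv_\star}{3}\Big).
\]
\end{lemma}

\begin{proof}
Let $\theta$ attain $v_\star$ and put $q=\E\theta$. Fix a strategy and consider two joint laws of $\theta$ and the observations. Under the first the arms have means $q$, whatever $\theta$ is. Under the second they have means $\theta$. Since $\kl(x,y)\le(x-y)^2/(y(1-y))$, the chain rule bounds the divergence of the first law from the second by $nv_\star/(p(1-p))$. The output differs from the answer of $\theta$ with some probability $x\ge1/2$ under the first law, and with some probability $y$ under the second. Data processing and the inequality $\kl(x,y)\ge x\log(1/y)-\log2$ give the lower bound.

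For the upper bound, let $I_s$ and $X_s$ be the arm and the reward of round $s$, and let $L_t(\theta)=\frac12\sum_{s\le t}(X_s-\theta_{I_s})^2$. After round $t$, give each ordered pair $(\theta,\theta')$ with different answers a probability proportional to $e^{-L_t(\theta)-L_t(\theta')}$. The two marginals are equal, and they are balanced because the members of a pair never share an answer. Pull an arm $a$ of largest variance under this marginal. At the end, output the answer of a minimizer of $L_n$.

Let $\theta^*$ be the true vector, and let $\Phi_t$ be the sum over these pairs of $e^{2L_t(\theta^*)-L_t(\theta)-L_t(\theta')}$. An error implies $\Phi_n\ge1$. Put $u=\theta_a-\theta^*_a$ and $u'=\theta'_a-\theta^*_a$. A pull of $a$ with reward $X$ multiplies the term of $(\theta,\theta')$ by $\exp((u+u')(X-\theta_a^*)-(u^2+u'^2)/2)$. By Hoeffding's lemma this factor has expectation at most $e^{-(u^2+u'^2)/4}\le1-(u^2+u'^2)/6$. Under the law on pairs, $u^2$ and $u'^2$ both have mean at least $v_\star$. Hence $\E\Phi_{t+1}\le(1-v_\star/3)\E\Phi_t$, and $\Phi_0\le|\Theta|^2$.
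\end{proof}

\section{$m$-best arms identification}\label{sec:mbest}

\begin{theorem}\label{th:main}
For every instance, $\frac1{14\Hs}\le v_\star\le\frac6{\Hs}$. Consequently, for every $n$,
\[
\frac14\exp\Big(-\frac{12\,n}{p(1-p)\Hs}\Big)\le e_n^*\le(K!)^2\exp\Big(-\frac n{42\,\Hs}\Big).
\]
\end{theorem}

The first step of the proof is the counting argument. When the variances are small, each arm has a home block, and the number of arms in each home is forced because it is an integer. The other steps show that counting and excluding cycles are all that the agent can do. They use reference means in which some arms are shifted by one rank, which extends the duplicated arm in the lower bound of \cite{ABM10}.

\begin{proof}
By Lemma~\ref{lem:var} it suffices to bound $v_\star$.

\medskip\noindent\emph{Step 1: small variances determine the answer.}
Let $\sigma$ be a random permutation with $\Var(\mu_{\sigma(a)})\le v$ for all $a$, where $0<14v\Hs<1$. We show that $\sigma$ is not balanced. The \emph{core} of arm $a$ is the set of ranks $i$ with $(\mu_i-\E\mu_{\sigma(a)})^2\le2v$. It contains $\sigma(a)$ with probability at least $1/2$. Let $\tau(a)$ be independent of $\sigma$, with the law of $\sigma(a)$ conditioned on the core. Then $\sum_a\P(\tau(a)=i)\le2$ for each rank $i$, and $\E d_{i\sigma(a)}^2\le3v$ when $i$ is in the core of $a$. Therefore
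\begin{equation}\label{eq:budget}
\sum_a\E\big[\one\{\tau(a)=i\}\,d_{i\sigma(a)}^2\big]\le6v\qquad\text{for every }i.
\end{equation}
Define
\[
G_i(r)=\one\{r^2\le8v\}+\sum_a\P\big(\tau(a)=i,\ d_{i\sigma(a)}\ge r\big).
\]
By \eqref{eq:budget}, $G/(14v)$ is a profile. So there is an admissible $\cP$ with $V(\cP)\le\Hs$ and $I_G(B)<1$ for every $B\in\cP$.

Because of the indicator in $G_i$, ranks in different blocks are more than $\sqrt{8v}$ apart. Hence the core of each arm lies in a single block, its \emph{home}. Among the arms with home $B$, the expected number that $\sigma$ sends outside $B$ is at most $I_G(B)<1$, and at most $|B|$ are sent inside. So fewer than $|B|+1$ arms have home $B$. Since there are $K$ arms in all, every block $B$ is the home of exactly $|B|$ arms.

Let $J$ be the set of arms with an upper home. For each arm $a$, draw an arc from its home to the block of $\sigma(a)$. Every block has equal in-degree and out-degree, so every arc lies on a simple directed cycle. If $A(\sigma)\ne J$, some arc joins the two sides, and so some of the moves $(\tau(a),\sigma(a))$ form a cycle in the sense of Section~\ref{sec:setup}. With $w$ optimal for $V(\cP)$, \eqref{eq:budget} gives
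\begin{equation}\label{eq:modal}
\P\big(A(\sigma)\ne J\big)\le\E\sum_aw_{\tau(a)}d^2_{\tau(a)\sigma(a)}\le6vV(\cP).
\end{equation}
This is less than $1/2$, which proves $v_\star\ge1/(14\Hs)$.

\medskip\noindent\emph{Step 2: two random matchings.}
Fix $0<C<\Hs$, and a profile $F$ for which the minimum in the definition of $\Hs$ exceeds $C$. It remains to show that $v_\star\le6/C$. Swapping $m$ and $m+1$ with probability $1/2$ gives $v_\star\le\Delta^2/4$, so we may assume that $C\Delta^2\ge8$. For a block $S=[i,j]$ put
\[
U(S)=\sum_{k\in S}F_k(d_{i-1,k}),\qquad D(S)=\sum_{k\in S}F_k(d_{k,j+1}),
\]
with $U(S)=0$ if $i=1$ and $D(S)=0$ if $j=K$. Call $S$ \emph{closed} if both are at most $C/2$. A closed block has $I_F(S)\le C$. A block is \emph{tiled} if it is a disjoint union of one or more closed blocks. Given a set $R$ of arms and a set $Q$ of ranks, say that a vector $q$ \emph{serves} $(R,Q)$ if there is a random bijection $\sigma:R\to Q$ with $\E(\mu_{\sigma(a)}-q_a)^2\le4/C$ for all $a\in R$. We prove two claims.
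\begin{itemize}
\item[(a)] If $[m+1,K]$ is not tiled, then $([1,K],[1,K])$ is served by some $q$ with $q_a\le\mu_{m+1}$ for all $a\ge m$.
\item[(b)] Let $B=[u,u']$ be a closed block that cannot be split into two or more closed blocks. Then a single vector $q$, with $q_{u'}=\mu_{u'}$ and $q_a\in\{\mu_a,\mu_{a+1}\}$ for $u\le a<u'$, serves $(B,B)$ and serves $(B\setminus\{b\},B\setminus\{u\})$ for every $b\in B$.
\end{itemize}
For (a), let $W=[1,K]$ and $Z=\{m\}\cup\{j>m:[m+1,j]\text{ is tiled}\}$. For (b), let $W=B$ and $Z=\{j:u\le j<u',\ [u,j]\text{ is tiled}\}$. In both cases $\max W\notin Z$. Give arm $a\in W$ the \emph{position} $a+1$ if $a\in Z$, and the position $a$ otherwise. Let $q_a$ be the mean at its position.

With $\xi$ uniform on $(0,1)$, $F_{K+1}=0$ and $\sup\emptyset=0$, define the random radius
\[
\rho_a=\sup\big\{r>0:\ \tfrac2C\big(F_a(r)+F_{a+1}(r)\big)\ge\xi\big\}.
\]
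Then $\E\rho_a^2\le4/C$, and $\P(\rho_a\ge r)\ge\min(1,2F_k(r)/C)$ for $k\in\{a,a+1\}$. Let $\cN_a=\{j\in W:|\mu_j-q_a|\le\rho_a\}$. This is a random block containing the position of $a$. For $R,Q\subseteq W$ with $|R|=|Q|$, the vector $q$ serves $(R,Q)$ provided that
\begin{equation}\label{eq:hall}
\sum_{a\in R}\P(\cN_a\subseteq S)\le|S\cap Q|\qquad\text{for every block }S\subseteq W.
\end{equation}
To see this, give each pair $(a,N)$ a supply $\P(\cN_a=N)$, to be shipped to ranks in $N\cap Q$, each of capacity one. A union of blocks $N$ splits into maximal blocks, and each $N$ lies in one of them. So \eqref{eq:hall} implies Hall's condition, and the shipment exists. Summing over $N$ gives a doubly stochastic matrix $P$ with $\sum_jP_{aj}(\mu_j-q_a)^2\le\E\rho_a^2$. By Birkhoff's theorem, $P$ is the matrix of marginals of a random bijection.

We now check \eqref{eq:hall}. It is trivial for $S=W$, so let $S=[i,j]\ne W$. The number of arms positioned in $S$ is $|S|+\one\{i-1\in Z\}-\one\{j\in Z\}$. Say that such an arm \emph{escapes} if $\cN_a\not\subseteq S$. The expected number of escaping arms is at least one in each of the following situations.
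\begin{itemize}
\item $j\notin Z$, $j+1\in W$ and $D(S)>C/2$. Each arm $k\in S$ is then positioned in $S$, within distance $d_{k,j+1}$ of rank $j+1$. It escapes with probability at least $\min(1,2F_k(d_{k,j+1})/C)$.
\item $i-1\in Z$ and $U(S)>C/2$. For each $k\in S$, arm $k-1$ is then positioned in $S$, within distance $d_{i-1,k}$ of rank $i-1$. It escapes with probability at least $\min(1,2F_k(d_{i-1,k})/C)$.
\end{itemize}
In case (a), the number of arms positioned in $S$ exceeds $|S|$ only if $i-1\in Z$ and $j\notin Z$, and then it exceeds it by one. By the definition of $Z$, such an $S$ is not closed. So one of the two situations holds, and \eqref{eq:hall} follows.

In case (b) we show that $\sum_{a\in B}\P(\cN_a\subseteq S)\le|S\setminus\{u\}|$, which covers all the required pairs $(R,Q)$. The number of arms positioned in $S$ exceeds $|S\setminus\{u\}|$ only if $j\notin Z$ and either $i=u$ or $i-1\in Z$, and then it exceeds it by one. Such an $S$ is not closed: otherwise $[u,j]$ would be tiled, which forces $j=u'$ and splits $B$. If $U(S)>C/2$ then $i>u$, because $U([u,j])\le U(B)$. If $D(S)>C/2$ then $j<u'$, because $D([i,u'])\le D(B)$. Again one of the two situations holds. This proves (a) and (b). Their mirror images follow by replacing $\mu_i$ with $1-\mu_{K+1-i}$ and $m$ with $K-m$.

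\medskip\noindent\emph{Step 3: one side is not tiled.}
By symmetry we may take it to be the lower side. Let $\sigma$ be given by (a). Any set $J$ of $m$ arms contains an arm $a\ge m$, and $A(\sigma)=J$ implies $\mu_{\sigma(a)}-q_a\ge\Delta$. This has probability at most $4/(C\Delta^2)\le1/2$. So $\sigma$ is balanced and $v_\star\le4/C$.

\medskip\noindent\emph{Step 4: both sides are tiled.}
Choose an admissible partition $\cP$ into closed blocks, with as many blocks as possible. By the choice of $F$ we have $V(\cP)>C$. The \emph{gate} of a block is its rank nearest to the other side. Define $q$ by (b) on each lower block, and by the mirror image of (b) on each upper block. Matching every block with itself gives a random permutation $\sigma_0$ with $A(\sigma_0)=[1,m]$ and $\E(\mu_{\sigma_0(a)}-q_a)^2\le4/C$. We now build a second permutation with a different answer.

For a cycle, let $\lambda_i$ be the length $d_{ij}$ of its move $(i,j)$ from rank $i$, and let $\lambda_i=0$ if there is none. Linear programming duality gives a random cycle with $\E\lambda_i^2\le1/V(\cP)<1/C$ for all $i$. Call a move \emph{crossing} if it changes side. Let $x$ be the largest upper rank, and $y$ the smallest lower rank, from which a crossing move starts. A crossing move has length at least $\Delta$, so each of the events $x=m$ and $y=m+1$ has probability at most $1/8$. We condition on neither occurring, after which $\E\lambda_i^2\le4/(3C)$.

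Follow the cycle from the move at $x$, and stop just before the next crossing move. The last of these moves ends in the block of a rank that is at least $y$. Let $B_1$ be the block of $y-1$, which is a lower block. Take the first of these moves that ends in $B_1$ or at a larger rank, and shorten it so that it ends at the gate of $B_1$. It starts either at $x$ or in a lower block $B_2$ that precedes $B_1$. In the second case, repeat with $B_2$ in place of $B_1$. We obtain a route from $x$ to $B_1$ through distinct lower blocks, in increasing order of rank, each entered at its gate. In the same way we obtain a route from $y$ to the block of $x+1$ through distinct upper blocks.

Define $\sigma_1$ as follows. For each move $(i,j)$ of the two routes with $i\notin\{x,y\}$, send arm $i$ to rank $j$. Send arm $x+1$ to the end of the move from $x$, and arm $y-1$ to the end of the move from $y$. A lower arm $a$ is positioned at $a$ or $a+1$, and an upper arm at $a$ or $a-1$, always within its own block. So for each of these arms, $|\mu_{\sigma_1(a)}-q_a|$ is at most the length of the move that it carries out. Every block on the routes has now lost one arm and had its gate filled. Complete $\sigma_1$ inside each block by (b) or its mirror image. Each arm can be used only for a move from its own rank or from one fixed neighboring rank, so
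\[
\E(\mu_{\sigma_1(a)}-q_a)^2\le\frac4C+2\cdot\frac4{3C}<\frac7C.
\]
Moreover $y-1\in A(\sigma_1)$, so $A(\sigma_1)\ne[1,m]$. The equal mixture of $\sigma_0$ and $\sigma_1$ is therefore balanced, and its variances are at most $6/C$. Letting $C$ tend to $\Hs$ ends the proof.
\end{proof}

The next result compares $\Hs$ with the classical complexities. It also shows that little is lost by dropping the profiles.

\begin{theorem}\label{th:explicit}
For every instance,
\[
\max\bigg(\frac{H_2^\m}{100},\ \frac{\Hb}{16\log(8e\log(eK))}\bigg)\le\Hs\le\Hb\le H_1^\m.
\]
\end{theorem}

\begin{proof}
Every profile satisfies $F_i(r)\le r^{-2}$, so $\Hs\le\Hb$. The partition into the two sides, with the weights $w_i=\Delta_i^{-2}$, gives $\Hb\le H_1^\m$.

For the lower bounds fix $C>0$ and $\eps\in(0,1)$. Let $N_i(s)=|\{j:d_{ij}\le s\}|$, and set
\[
h_i(r)=\frac1r\inf_{0<s\le r}\frac{N_i(s)}s,\qquad
G_i(r)=\frac1{r^2}\min\Big(1,\frac C{h_i(r)}\Big)\one\{h_i(r)\ge\eps C\}.
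\]
The function $rh_i(r)$ is nonincreasing, and $r^2h_i(r)=\inf_{0<t\le1}N_i(tr)/t$ is nondecreasing. It follows that $G_i$ is nonincreasing. It also follows that for $t\in(0,1)$ the set $\{r:\eps C\le h_i(r)\le C/t\}$ has measure at most $\log(1/(\eps t))$ under $dr/r$. Integrating over $t$ shows that $G/(2\log(e/\eps))$ is a profile.

Fix a block $B\ne[1,K]$. Write $x_i=d(i,B^c)$ for $i\in B$, and let
\[
\eta(B)=\max_{r>0}\ r^{-2}\,|\{i\in B:x_i\le r\}|\le I(B).
\]
Every rank $j$ with $d_{ij}<x_i$ lies in $B$ and has $x_j\le2x_i$. Hence $h_i(x_i)\le4\eta(B)$. Call $i\in B$ \emph{sparse} if $h_i(x_i)<\eps C$. Then
\begin{equation}\label{eq:IG}
I_G(B)\ge\min\Big(1,\frac C{4\eta(B)}\Big)\sum_{i\in B\text{ not sparse}}x_i^{-2}.
\end{equation}
We count the sparse ranks by the usual covering argument for maximal inequalities. If $i$ is sparse and $x_i\le r$, there is $s_i\le x_i$ with $N_i(s_i)<\eps Crs_i$. The intervals $[\mu_i-s_i,\mu_i+s_i]$ lie in a union of two segments of length $2r$, one at each end of $B$. Choose a subfamily with the same union that covers no point more than twice. Its radii sum to at most $4r$, so
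\begin{equation}\label{eq:sparse}
|\{i\text{ sparse}:x_i\le r\}|\le4\eps Cr^2\qquad\text{for all }r>0.
\end{equation}

First take $C=\Hb$ and $\eps=1/(8\log(eK))$. By \eqref{eq:sparse}, the $k$th largest value of $x_i^{-2}$ over sparse ranks is at most $4\eps C/k$, so these values sum to at most $C/2$. If $I(B)\ge C$, then \eqref{eq:IG} gives $I_G(B)\ge\frac C{4I(B)}\cdot\frac{I(B)}2=C/8$. Every admissible partition has such a block or has $V(\cP)\ge C$. Thus $\Hs\ge C/(16\log(e/\eps))$.

Next take $C=H_2^\m/2$ and $\eps=1/8$. If $\eta(B)\ge C$, apply \eqref{eq:sparse} at the radius that attains $\eta(B)$. This shows that the sum in \eqref{eq:IG} is at least $\eta(B)/2$, so again $I_G(B)\ge C/8$. It remains to find such a block in every admissible partition. Let $k$ attain $H_2^\m$. By symmetry we may assume that the ranks $m+1,\dots,m+k'$ have gaps at most $\Delta_{(k)}$, for some $k'\ge k/2$. The partition cuts these ranks into pieces $[i,j]$. A piece inside the block $B$ has at most $\eta(B)d_{i-1,j}^2$ elements, and the lengths $d_{i-1,j}$ sum to at most $\Delta_{(k)}$. Hence $k/2\le\Delta_{(k)}^2\max_B\eta(B)$, as required. We conclude that $\Hs\ge H_2^\m/(32\log(8e))\ge H_2^\m/100$.
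\end{proof}

One can compute $\Hb$ within a factor two in polynomial time. Given a threshold $C$, start from singletons. As long as some block $B$ has an adjacent rank $j$ with $\sum_{i\in B}d_{ij}^{-2}>C$, merge $B$ with the block of $j$. The resulting partition has costs $I(B)\le2C$, and by induction it refines every partition with costs at most $C$. Refining a partition does not increase $V$, which is a linear program whose constraints can be separated by shortest paths. Only $O(K^2)$ thresholds need to be tried. We do not settle here whether the factor $\log\log K$ between $\Hb$ and $\Hs$ is needed.

\section{Multi-bandit best arm identification}\label{sec:multi}

Counting also tells the agent which of the $M$ problems has been misjudged. In all the other problems it is enough to keep checking the apparent best arm.

\begin{theorem}\label{th:multi}
For every multi-bandit instance and every $n$,
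\[
\frac14\exp\bigg(-\frac{12\,n}{p(1-p)\Hs^{[M]}}\bigg)\le e_n^*\le(K!)^{2M}\exp\bigg(-\frac n{42\,\Hs^{[M]}}\bigg).
\]
\end{theorem}

\begin{proof}
Randomizing problem $\ell$ alone gives $v_\star\le6/\Hs(\ell)$, by Theorem~\ref{th:main}. For a second balanced law, change nothing with probability $1/2$. Otherwise choose $\ell$ with probability proportional to $\Delta(\ell)^{-2}$ and swap its two best arms. All variances are then at most $1/\sum_\ell\Delta(\ell)^{-2}$. So $v_\star\le6/\Hs^{[M]}$.

Conversely, take any law whose variances are at most $v$, where $0<14v\Hs^{[M]}<1$. Step~1 above applies to its marginal on each problem $\ell$. By \eqref{eq:modal}, the best arm of that problem differs from some fixed arm with probability at most $6v\Delta(\ell)^{-2}$. These probabilities sum to less than $1/2$, so the law is not balanced. Hence $v_\star\ge1/(14\Hs^{[M]})$, and Lemma~\ref{lem:var} concludes.
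\end{proof}

The strategy of Lemma~\ref{lem:var} enumerates permutations, and its bound has a large prefactor. So Theorems~\ref{th:main} and~\ref{th:multi} determine $\log(1/e_n^*)$ only for large budgets. The algorithm SRC in Figure~\ref{fig:src} is efficient and also works for moderate budgets. It resamples the arms involved in a violated constraint, in the spirit of \cite{MT10}.

We describe SRC for finding the top $m$ arms in each of $M$ problems, which includes both of our settings. It takes an admissible partition of each problem as input. With $B$ ranging over the blocks of all problems, let
\[
H=\max\Big(\max_BI(B),\ \sum_{B\text{ upper}}I(B)\Big),\qquad\Ht=\sum_BI(B).
\]
For $m=1$ and the best partitions, $H$ is within a factor $O(\log\log K)$ of $\Hs^{[M]}$, by Theorem~\ref{th:explicit}.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.97\textwidth}
Let $\beta=4\log(5MK)$ and $T=\lfloor(n-3\beta\Ht)/(6\beta H)\rfloor$. In each problem, for a rank $i$ in the block $B$, let $r_i=d(i,B^c)$ and $t_i=\lceil2\beta/r_i^2\rceil$.

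\medskip
To \emph{measure} an arm, draw fresh samples from it, and let $\widehat\mu_t$ be the mean of the first $t$. Stop at the first time $t_i$ such that $|\widehat\mu_{t_i}-\mu_i|<r_i/2$, where $i$ ranges over the ranks of its problem. Label the arm with the block of $i$. If this never happens, stop at time $\max_it_i$ and use any block of that problem as the label.

\medskip
Measure every arm once. Then, in each of $T$ phases:
\begin{itemize}
\item[(1)] If some block $B$ is the label of more than $|B|$ arms, choose one such block and measure all its arms again.
\item[(2)] Otherwise, cast a vote for the set of arms whose labels are upper blocks, and measure these arms again.
\end{itemize}
Output a set with the most votes. If the budget runs out or no vote is cast, output any answer.
\end{minipage}}
\caption{The SRC (Successive Recounts) algorithm.}\label{fig:src}
\end{figure}

\begin{theorem}\label{th:src}
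If $n\ge72\,\Ht\log(5MK)$, then for every order of the arms SRC errs with probability at most $\exp(-n/(48H))$.
\end{theorem}

\begin{proof}
Since $H\le\Ht$ and $n\ge18\beta\Ht$, we have $T\ge n/(12\beta H)\ge1$. We analyze a run with no limit on the budget. Call a measurement of an arm of rank $j$ \emph{faulty} if it returns a wrong label or uses more than $t_j$ pulls. It is not faulty when $|\widehat\mu_{t_i}-\mu_j|<r_i/2$ for all $i$. So by Hoeffding's inequality it is faulty with probability at most $2Ke^{-\beta}$, given the past. Let $f$ be the number of faulty measurements, and suppose that $f<T/2$.

Every phase of type (1), and every phase with a wrong vote, measures an arm whose current label is wrong. A faulty measurement is directly followed by at most one measurement of the same arm. So there are at most $f$ such phases, and the correct answer receives more than $T/2$ votes.

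We check the budget using $t_i\le3\beta/r_i^2\le3\beta H$. At most $2f$ measurements are faulty or directly follow a faulty one on the same arm. The others use at most $3\beta\Ht$ pulls at the start, and at most $3\beta H$ pulls in each phase. The total is at most $3\beta\Ht+3\beta H(T+2f)\le n$.

Thus SRC can err only if $f\ge k$, where $k=\lceil T/2\rceil$. There are at most $2MKT$ measurements, so the probability of this event is at most
\[
\binom{2MKT}{k}(2Ke^{-\beta})^k\le(8eMK^2e^{-\beta})^k\le e^{-\beta T/4}\le e^{-n/(48H)}.\qedhere
\]
\end{proof}

SRC does not need the exact means. Suppose that the true mean of each rank $j$ is within $r_j/8$ of $\mu_j$, and multiply the times $t_i$ by four. With the same probability as before, the sampling error at each time $t_i$ is less than $r_i/4$. The test for $j$ then succeeds. A success for $i$ implies $d_{ij}<\max(r_i,r_j)$, so $i$ and $j$ share a block. The theorem therefore still holds with four times the budget.

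\section{Examples}\label{sec:ex}

We now evaluate $\Hs$ on some families of instances and return to the two conjectures. Let
\[
\Hp=\sum_{k=1}^{\min(m,K-m)}d_{m+1-k,\,m+k}^{-2}.
\]
Each swap of $m+1-k$ and $m+k$ is a cycle, and these cycles use disjoint ranks. So $V(\cP)\ge\Hp$ for every admissible $\cP$, and every instance satisfies
\begin{equation}\label{eq:general}
\Hs\ge\max\big(H_2^\m/100,\ \Hp\big).
\end{equation}

\paragraph{Example 1: clustered means.}
Let $z=(\mu_m+\mu_{m+1})/2$. Call an instance \emph{clustered} if each $|\mu_i-z|$ lies in $[2^r,\frac32 2^r]$ for some integer $r$, the \emph{level} of $i$. Any instance can be made clustered by moving the means toward $z$, replacing each distance $x\in[2^r,2^{r+1})$ with $(x+2^r)/2$. This keeps the order and multiplies each gap by a number in $[3/4,1]$. We claim that a clustered instance satisfies
\begin{equation}\label{eq:cluster}
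\Hs\le\Hb\le\max\big(144H_2^\m,\ 48\Hp\big).
\end{equation}
Partition the ranks by side and level. A rank $i$ of level $r$ has $d(i,B^c)\ge2^r/4$ and $\Delta_i\le3\cdot2^r$. So its block has at most $9\cdot4^rH_2^\m$ elements, and $I(B)\le144H_2^\m$.

For each integer $r$, let $A_r$ be the set of ranks of level at most $r$ on a side that has fewest of them. Add the weight $4^{1-r}$ to each rank in $A_r$. Define the level of a pair of ranks as the larger of their levels, and let $s_k$ be the level of $(m+1-k,m+k)$. Then $|A_r|=|\{k:s_k\le r\}|$, so the total weight is $\frac{16}3\sum_k4^{-s_k}\le48\Hp$. Given a cycle, let $r$ be the smallest level of its crossing moves. The cycle visits $A_r$, which is a union of blocks, so one of its moves leaves $A_r$. This move either reaches a level above $r$ on the same side, or is a crossing move of level at least $r$. In both cases its length is at least $2^r/2$. So the weights are feasible, which proves \eqref{eq:cluster}.

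By \eqref{eq:general} and \eqref{eq:cluster}, $\max(H_2^\m,\Hp)$ is, up to constants, the largest valid lower bound on $\Hs$ that is stable under constant-factor changes of the gaps. For $m=1$ it reduces to $H_2$. Thus the lower bound of \cite{ABM10} is tight near every instance.

\paragraph{Example 2: the first conjecture.}
Let $\mu_m=1/2$, $\mu_{m+k}=\mu_m-\gamma\sqrt k$ and $\mu_{m+1-k}=\mu_{m+1}+\gamma k$, with $\gamma$ small enough that all means lie in $[1/4,3/4]$. Put $\Lambda=\sum_{k\le K-m}1/k$. Then $H_2^\m$ and $\Hp$ are at most $2\gamma^{-2}$, while $\Lambda\gamma^{-2}\le H_1^\m\le3\Lambda\gamma^{-2}$. Consider the profile that vanishes on the upper side and has
\[
F_{m+k}(r)=\frac1{2\gamma^2}\Big(\frac1k\one\{r\le\gamma\sqrt k\}+k\,\one\{r\le\gamma/\sqrt k\}\Big).
\]
Let $B=[m+u,K]$ be the last block of an admissible partition. Since $d_{m+u-1,m+u}\le\gamma/\sqrt u$, we have $2\gamma^2I_F(B)\ge u+\sum_{k=u}^{K-m}1/k\ge\Lambda$. So $\Hs\ge H_1^\m/6$, and the conjectured bound holds on this instance.

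Now cluster it as in Example~1. By \eqref{eq:cluster} the new instance has
\[
\Hs\le512\,\gamma^{-2}\le512\,H_1^\m/\Lambda.
\]
So for every $m$ the conjectured bound fails by a factor of order $\log(K-m)$. By Theorem~\ref{th:explicit} it cannot fail by more than $O(\log K)$. With the partition by side and level we have $H=O(\gamma^{-2})$ and $\Ht\le144H_1^\m$. Hence SRC attains the optimal order of the exponent as soon as $n$ exceeds a constant times $H_1^\m\log K$.

\paragraph{Example 3: the second conjecture.}
Take $M$ copies of a problem whose means lie in $[1/4,3/4]$ and whose gaps lie in $[\Delta,2\Delta]$. Then
\[
H_1^{[M]}\ge H_2^{[M]}\ge\frac{MK}{4\Delta^2},\qquad\text{whereas}\qquad\Hs^{[M]}\le\frac{\max(M,K)}{\Delta^2}.
\]
With two blocks per problem, SRC errs with probability at most $\exp(-n\Delta^2/(48\max(M,K)))$ for every $n\ge72H_1^{[M]}\log(5MK)$. For $M=K$, this exponent exceeds the conjectured one by a factor of the order of the square root of the total number of arms. No logarithmic correction can repair the multi-bandit conjecture.

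\end{document}
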